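\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Clean}{\textnormal{\textsc{Clean}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Vertex Nomination, Graph Matching, and\\ the Optimal Polynomial-Time Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vertex nomination (VN) asks for a ranking of the vertices of a graph $G_2$ in which the counterpart of a vertex of interest in $G_1$ comes early. A list is less to ask for than a full correspondence, so VN might remain tractable when graph matching is not. We determine exactly how much can be gained, for sparse correlated Erd\H{o}s--R\'enyi pairs with junk vertices. Whenever the fraction of shared vertices is below the threshold for polynomial-time exact matching, wherever that threshold lies, no polynomial-time scheme improves on an explicit likelihood ratio of rooted tree counts, at any list length. The optimal error is given by a Gaussian formula, although the Bayes error tends to zero. The proof is a black-box reduction, with no restriction on the form of the scheme and no low-degree conjecture. In particular, any efficient scheme that puts the counterpart in the top $9\%$ of the list half of the time yields efficient exact matching at every larger shared fraction. We also obtain an unsupervised formula for the error of any efficient scheme below the threshold, and we show that efficient nomination can break down under random vertex contamination only by a jump.
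\end{abstract}

\section{Introduction and Background}

In the vertex nomination (VN) problem we observe graphs $G_1$ and $G_2$ and a vertex of interest $v^*$ in $G_1$, and we order the vertices of $G_2$ so that the counterpart of $v^*$ comes early. The statistical theory of \cite{LLP,APL} measures a scheme against the Bayes optimal one. Agterberg et al.\ \cite{APL} describe an adversary as a mechanism that pushes the model out of the class on which a scheme is consistent, and they ask for phase transitions in the number of contaminated vertices. The Bayes optimal scheme, however, sums over all vertex correspondences, and much of the appeal of nomination is that it might be possible when the correspondence cannot be computed. What is the best scheme that runs in polynomial time, and how good is it?

We study this question for sparse correlated Erd\H{o}s--R\'enyi pairs in which a fraction $\gamma$ of the vertices, the core, is shared. Let $\gamma_c$ be the core fraction at which exact matching becomes possible in polynomial time. We
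\begin{enumerate}
\item prove that for every $\gamma<\gamma_c$ an explicit local scheme is optimal among \emph{all} polynomial-time schemes, at all list lengths, and compute its error (Theorem~\ref{thm:main});
\item show that for $\gamma<\gamma_c$ the error of any efficient scheme can be evaluated without the true labels (Theorem~\ref{thm:verify});
\item prove that shortening the candidate lists by a large \emph{constant} factor is already as hard as exact matching (Theorem~\ref{thm:boost});
\item describe the effect of random vertex contamination on the best efficient scheme (Section~\ref{sec:rewire}).
\end{enumerate}
These theorems are unconditional, but they do not locate $\gamma_c$. We give an upper bound; proving $\gamma_c>0$ would show that $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The results reduce the efficient error of nomination to this one number.

\subsection{Motivating example}

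Let the mean degree be $\log^2n$, the edge correlation $\rho=1/2$ and the core fraction $\gamma=0.9$. With unlimited computation, the counterpart of $v^*$ can be ranked first with probability tending to one. No polynomial-time matching algorithm is known at this correlation, even when $\gamma=1$.

Nomination can still beat chance. The standardized degrees of $v^*$ and its counterpart have limiting correlation $s=\gamma\rho=0.45$. Their signed counts of two-edge paths have correlation $s^2$, and every further rooted tree adds a little. One would expect to do better by also using global information, through spectral embeddings, convex relaxations or a trained network. Theorem~\ref{thm:main} says that improving on the tree counts by any fixed amount, at any list length, would give a polynomial-time algorithm that exactly matches ordinary correlated graphs at $\rho=1/2$. Failing that, a list of $1\%$ of the vertices contains the counterpart with limiting probability at most $0.07$, whichever efficient scheme produced it; see Eq.~\eqref{eq:bound}.

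\subsection{Background}

VN schemes based on likelihoods, spectra and seeded matching appear in \cite{FLP,PPLP}, and regularization against contamination is studied in \cite{APL,PTL}. The impossibility results of \cite{LLP,APL} construct a bad model for each scheme. Here the model is fixed and known, and the obstacle is computation.

For sparse correlated graphs, polynomial-time matching is known when $\rho^2$ exceeds Otter's constant $\alpha\approx0.338$ \cite{MWXY,GML,GMS}; see \cite{CWY} for recent faster algorithms. Scoring pairs by the likelihood ratio of their neighborhoods is due to \cite{GML,PSSZ}, and the Gaussian limit of that ratio to \cite{GMS}. Below $\alpha$, matching is conjectured to be hard for slowly growing degrees. Ding, Du and Li \cite{DDL} prove a low-degree lower bound for detection, and Li \cite{Li} excludes efficient partial recovery under the low-degree conjecture. These results do not determine the error attainable in the hard phase. Whether local algorithms are optimal in such phases is a general open question \cite{GMZ}. Exact answers have usually been confined to a class of algorithms \cite{MonW}, or have used a strengthened low-degree conjecture \cite{MoiW}.

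The closest precedent is the work of Nagda and Raghavendra \cite{NR}, building on \cite{HS}. They derive the optimal advantage for detecting a planted clique from the planted clique hypothesis. We borrow their idea of averaging a black box over vertex resampling to suppress its high-degree part. Their analysis is under the null distribution, and it turns a distinguisher into a better distinguisher. We assume only that \emph{search} is hard and must work under the correlated distribution, where even the low-degree part of a scheme may depend on the hidden correspondence. Ruling out that dependence, and converting a constant gain into an exact matching, are the main new steps.

\medskip
\noindent{\bf Notation:} See Table~\ref{tab}. We write w.h.p.\ for ``with probability tending to one.''

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Notation & Description\\
\hline
$A$, $B$ & Adjacency matrices of $G_1$, $G_2$\\
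$p$, $d=np$ & Edge probability and mean degree\\
$\rho$, $\gamma$, $s=\gamma\rho$ & Edge correlation, core fraction and their product\\
$C$, $\Delta$ & The core and the set of corresponding pairs\\
$N_r(v)$, $N'_r(u)$ & Balls of radius $r$ in $G_1$ and in $G_2$\\
$X_v$, $Y_u$ & Signed tree counts at $v$ in $G_1$ and at $u$ in $G_2$\\
$\Lambda_s$, $\beta_s$ & Their limiting likelihood ratio and its recall curve\\
\hline
\end{tabular}
\caption{Frequently used notation}\label{tab}
\end{table}

\section{Vertex Nomination in Polynomial Time}

Throughout, $\rho\in(0,1]$ is fixed, $d/\log n\to\infty$ and $d=n^{o(1)}$.

\begin{definition}[Correlated pair with junk]
For $\gamma\in(0,1]$, the distribution $F_\gamma$ is defined as follows. Each $i\in[n]$ lies in the \emph{core} $C$ independently with probability $\gamma$. Given $C$, the variables $(A_e,B_e)$ are independent over the vertex pairs $e$ and have Bernoulli$(p)$ marginals. If $e\subset C$, then $A_e$ and $B_e$ have correlation $\rho$; otherwise they are independent. The corresponding pairs are $\Delta=\{(i,i):i\in C\}$. Vertices outside $C$ are \emph{junk}.
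\end{definition}

The observer does not see $C$, and sees $G_2$ only after its labels have been obfuscated by a uniformly random bijection. Any procedure may begin by relabeling both graphs at random. We therefore assume that procedures are equivariant in distribution under separate relabelings of the two graphs, and we analyze them in the true labeling.

A procedure is \emph{efficient} if it is randomized and runs in polynomial time. It is given the model parameters, to any polynomial precision, and may be given an integer $k_n\le n$, such as a list length.

\begin{definition}[Level-$k$ error]
A \emph{VN scheme} $\Phi$ maps $(G_1,G_2,v^*)$ to a total ordering of the vertices of $G_2$. Its level-$k$ error under $F_\gamma$ is
\[
L_k(\Phi)=\p_\gamma\big(\text{the counterpart of $v^*$ has rank greater than $k$}\mid v^*\in C\big).
\]
\end{definition}

\begin{definition}[Tractability]
A \emph{matcher} outputs a partial injection from $V(G_1)$ to $V(G_2)$, viewed as a set of pairs. It is \emph{exact} if it outputs $\Delta$. The fraction $\gamma$ is \emph{tractable} if some efficient matcher has $\limsup_n\p_\gamma(\text{exact})=1$. We let $\gamma_c$ be the infimum of the tractable fractions, with $\gamma_c=1$ if there are none.
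\end{definition}

The value $\gamma_c$ may depend on $\rho$ and on the sequence $d$. Tractability is monotone in $\gamma$ (Theorem~\ref{thm:boost}). The usual conjecture that the ordinary correlated pair $F_1$ cannot be matched efficiently, for $\rho^2<\alpha$ and, say, polylogarithmic $d$, thus gives $\gamma_c=1$.

\subsection{Construction of the Tree Scheme}

Let $H$ be an unlabeled rooted tree with $|H|$ edges. Put $\chi_e=(A_e-p)/\sqrt{p(1-p)}$ and $\chi_P=\prod_{e\in P}\chi_e$, and define
\[
X^H_v=n_H^{-1/2}\sum_{H'}\chi_{H'},
\]
where $H'$ runs over the $n_H$ copies of $H$ rooted at $v$ in the complete graph. Define $Y_u^H$ from $B$ in the same way. A \emph{branch} is a rooted tree whose root has degree one. Every $H$ is a union of branches joined at the root, and $m_T(H)$ denotes the multiplicity of the branch $T$. Write $X_v=(X_v^T)_T$ and $Y_u=(Y_u^T)_T$, indexed by the branches.

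Let $\mu_s$ be the law of $(\xi,\zeta)=(\xi_T,\zeta_T)_T$, where the pairs are independent and bivariate standard normal with correlations $r_T=s^{|T|}$. Both marginals equal a law $\nu$, and $\mu_0=\nu\otimes\nu$. The following is a version, allowing junk, of limit theorems in \cite{GMS,JP}. Convergence of laws refers to any finite set of coordinates.

\begin{lemma}\label{lem:clt}
Under $F_\gamma$, with $s=\gamma\rho$, the following hold.
\begin{itemize}
\item[i.] Given $v\in C$, the law of $(X_v,Y_v)$ converges to $\mu_s$, with all moments.
\item[ii.] In probability, the empirical law of $(X_v,Y_v)_{v\in C}$ converges to $\mu_s$, and those of $(X_v)_{v\in[n]}$ and $(Y_u)_{u\in[n]}$ converge to $\nu$.
\item[iii.] $X_v^H-h_H(X_v)\to0$ in $L^2$, where $h_H(\xi)=\prod_T\mathrm{He}_{m_T(H)}(\xi_T)/\sqrt{m_T(H)!}$ and the $\mathrm{He}_m$ are the monic Hermite polynomials.
\end{itemize}
\end{lemma}

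The proof is in Appendix~\ref{app:clt}. For $0<s<1$, the likelihood ratio of $\mu_s$ to $\mu_0$ on the branches with at most $D$ edges is
\[
\Lambda_s^D(\xi,\zeta)=\prod_{|T|\le D}\frac1{\sqrt{1-r_T^2}}\exp\Big\{\frac{2r_T\xi_T\zeta_T-r_T^2(\xi_T^2+\zeta_T^2)}{2(1-r_T^2)}\Big\}.
\]
The \emph{tree scheme} $\Phi^D$ ranks the vertices $u$ by decreasing $\Lambda_s^D(X_{v^*},Y_u)$, breaking ties at random. It is efficient for each fixed $D$.

The number $t_m$ of branches with $m$ edges is the number of rooted trees with $m$ vertices. The series $\mathsf t(z)=\sum_mt_mz^m=z\prod_m(1-z^m)^{-t_m}$ has radius of convergence $\alpha=0.3383\ldots$, and $\mathsf t(\alpha)=1$ \cite{Otter}. Since $\int\Lambda_s^D\Lambda_{s'}^D\,d\mu_0=\prod_{|T|\le D}(1-(ss')^{|T|})^{-1}$, for $s<\sqrt\alpha$ the martingale $\Lambda_s^D$ converges in $L^2(\mu_0)$ to $\Lambda_s=d\mu_s/d\mu_0$, and
\begin{equation}\label{eq:inner}
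\int\Lambda_s\Lambda_{s'}\,d\mu_0=\frac{\mathsf t(ss')}{ss'}\le\frac1\alpha<3\qquad(0<s,s'<\sqrt\alpha).
\end{equation}
In particular, $s\mapsto\Lambda_s$ is continuous in $L^2(\mu_0)$. For $\lambda\ge0$ in $L^1(\mu_0)$ and $x\in[0,1]$, define
\[
\beta[\lambda](x)=\int\inf_{t\ge0}\Big\{tx+\int(\lambda(\xi,\zeta)-t)_+\,\nu(d\zeta)\Big\}\,\nu(d\xi),\qquad \beta_s=\beta[\Lambda_s].
\]
Note that $|\beta[\lambda]-\beta[\lambda']|\le\|\lambda-\lambda'\|_1$, with the norm taken in $L^1(\mu_0)$. By the Neyman--Pearson lemma, $\beta_s(x)$ is the power, averaged over $\xi$, of the best size-$x$ test $\phi$ of $\zeta\sim\nu$ against $\zeta\sim\mu_s(\cdot\mid\xi)$. Hence $\beta_s(x)-x=\int(\phi-x)(\Lambda_s-1)\,d\mu_0$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:bound}
\beta_s(x)\le x+\sqrt{\big(\mathsf t(s^2)/s^2-1\big)\,x(1-x)}\le x+\sqrt{2x(1-x)}.
\end{equation}

\subsection{Optimality among Efficient Schemes}

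\begin{theorem}\label{thm:main}
Consider $F_\gamma$ and put $s=\gamma\rho$.
\begin{itemize}
\item[i.] We have $\gamma_c\le\sqrt\alpha/\rho$. If $\gamma>\gamma_c$, some efficient scheme has $\liminf_nL_1=0$. If $s>\sqrt\alpha$, some efficient scheme has $L_1\to0$.
\item[ii.] If $\gamma<\gamma_c$, then for every efficient scheme $\Phi$ and every sequence $k_n\in[n]$,
\[
L_{k_n}(\Phi)\ \ge\ 1-\beta_s(k_n/n)-o(1).
\]
\item[iii.] If $s<\sqrt\alpha$, and in particular if $\gamma<\gamma_c$, the tree scheme attains this bound:
\[
\lim_{D\to\infty}\limsup_{n\to\infty}\max_{k\in[n]}\big|L_k(\Phi^D)-\big(1-\beta_s(k/n)\big)\big|=0.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part ii is the main result. Without junk, matching above $\sqrt\alpha$ is due to \cite{MWXY}; here it is a by-product. Since the right side of \eqref{eq:bound} is below $0.495$ at $x=0.09$, we obtain a statement whose constants do not depend on the model parameters.

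\begin{corollary}
If an efficient scheme has $L_{\lfloor0.09n\rfloor}\le1/2$ under $F_\gamma$ for infinitely many $n$, then every $\gamma_1\in(\gamma,1]$ is tractable.
\end{corollary}

\subsection{Verification}

Over all nominatable distributions, the performance of a scheme cannot be verified without supervision \cite{APL}. Below $\gamma_c$, the mean performance of an \emph{efficient} scheme can be. A \emph{score matrix} is a matrix $f\in[0,1]^{n\times n}$ computed from the graphs, with rows indexed by $V(G_1)$ and columns by $V(G_2)$.

\begin{theorem}\label{thm:verify}
Let $\gamma<\gamma_c$ and $s=\gamma\rho$. Let $f$ be an efficient score matrix, and let $\lambda\ge0$ be a bounded Lipschitz function of finitely many coordinates. Then
\[
\limsup_{n\to\infty}\Big|\,\e_\gamma[f_{vv}\mid v\in C]-\e_\gamma\Big[\frac1{n^2}\sum_{v,u}f_{vu}\,\lambda(X_v,Y_u)\Big]\Big|\le\|\lambda-\Lambda_s\|_1 .
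\]
\end{theorem}

The right side can be made arbitrarily small. Thus no efficient procedure distinguishes a corresponding pair from a random pair weighted by the tree likelihood ratio. If $f_{vu}$ indicates that $u$ is among the top $k$ nominees for $v$, the double sum uses no labels and estimates $1-L_k$ with arbitrarily small asymptotic bias. Theorem~\ref{thm:main}.ii is deduced from this theorem, which is also proved in Appendix~\ref{app:main}. The next section supplies the tools.

\section{Adversarial Vertex Nomination}

\subsection{A Rewiring Adversary}\label{sec:rewire}

To \emph{rewire} a set of vertices in one graph is to replace the indicators of all pairs meeting the set by new independent Bernoulli$(p)$ variables. Rewired vertices become junk. This is a simple vertex adversary in the sense of \cite{APL}, and essentially the weak corruption model of \cite{AH}.

Rewiring each vertex of $G_2$ with probability $a$ turns $F_1$ into $F_{1-a}$. For every $a<1$ the Bayes error at level one tends to zero (Lemma~\ref{lem:clean} below; see also \cite{AH}). For efficient schemes, Theorem~\ref{thm:main} allows a single transition, at $a=1-\gamma_c$. With less contamination, the counterpart can be ranked first, at least along a subsequence of $n$. With more, its median rank exceeds $0.09n$ under every efficient scheme, and the best recall curve is exactly $\beta_{(1-a)\rho}$. The model then lies outside the level-$o(n)$ consistency classes of all efficient schemes at once. There is no range of $a$ in which lists of length $\sqrt n$ or $n/\log n$ suffice but a single nominee does not.

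Our proofs use this adversary as a tool. The \emph{$\tau$-rewiring} $(\tilde A,\tilde B)$ of a pair rewires each vertex of each graph independently with probability $1-\tau$. It needs no knowledge of the correspondence, and it maps $F_\gamma$ to $F_{\tau^2\gamma}$.

\subsection{From Shortlists to Exact Matchings}

A \emph{shortlist} is a set $R\subset V(G_1)\times V(G_2)$ computed from the graphs. It is \emph{$(\eps,\delta)$-good} if $|R\cap\Delta|\ge\eps n$ and $|R|\le\delta n^2$.

\begin{theorem}\label{thm:boost}
For $0<\gamma<\gamma_1\le1$ and $\eps>0$ there is $\delta=\delta(\rho,\gamma,\gamma_1,\eps)>0$ with the following property. For every efficient shortlist $R$ there is an efficient matcher such that $\p_{\gamma_1}(\text{exact})\to1$ along every subsequence on which $\p_\gamma(R\text{ is }(\eps,\delta)\text{-good})$ is bounded away from zero.
\end{theorem}

We use this mainly in contrapositive form. For $\gamma<\gamma_c$ and $\eps>0$ there is $\delta>0$ such that
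\begin{equation}\label{eq:noshort}
\p_\gamma\big(R\text{ is }(\eps,\delta)\text{-good}\big)\to0\quad\text{for every efficient shortlist }R.
\end{equation}
It matters that $\delta$ does not depend on $R$ or on its running time.

The matcher is built from Algorithm~\ref{alg}, which squares the density of the shortlist in each round. Iterated amplification of weak matching information is also the basis of \cite{DL}, in denser graphs. Here the initial information comes from a black box that may depend on the edges in any way. Splitting the vertices into layers ensures that, in each round, enough corresponding pairs have edges that have not been examined in either graph.

\begin{algorithm}[h]
\begin{algorithmic}
\STATE \textbf{Input}: $(G_1,G_2)\sim F_{\gamma_1}$; a shortlist procedure; $\tau=\sqrt{\gamma/\gamma_1}$; thresholds $\theta_t$; $\delta_t=\delta^{2^t}$.
\STATE \textbf{1.} Independently place each vertex of $G_1$ in a layer $V_t$ and each vertex of $G_2$ in a layer $U_t$, with probabilities $q_0=\tau$ and $q_t=(1-\tau)/(t(t+1))$ for $t\ge1$.
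\STATE \textbf{2.} In a copy of the graphs, rewire all vertices outside $V_0$ and $U_0$. Run the shortlist procedure on the copy, and let $R_0$ be the part of its output in $V_0\times U_0$.
\FOR{$t=0,\dots,t_*-1$, where $t_*$ is least with $\delta_{t_*}n\le1$,}
\STATE \textbf{3.} For $u\in U_{t+1}$ and $j\in V_t$ let $x^u_j=\sum_{l:(j,l)\in R_t}(B_{ul}-p)$. Discard $u$ if $\|x^u\|_2^2>\sqrt{\delta_t}\,dn$. Let $\hat x^u_j$ be $x_j^u$ clipped to $[-d^{3/4},d^{3/4}]$.
\STATE \textbf{4.} For $i\in V_{t+1}$, list the undiscarded $u$ with $S_{iu}:=\sum_{j\in V_t}(A_{ij}-p)\hat x^u_j\ge\theta_td$. Erase every list longer than $\lceil\delta_{t+1}n\rceil$. The remaining pairs $(i,u)$ form $R_{t+1}$.
\ENDFOR
\STATE \textbf{5.} Keep one uniformly random pair in each nonempty column of $R_{t_*}$, and apply \Clean.
\end{algorithmic}
\caption{Boosting a shortlist}\label{alg}
\end{algorithm}

The last step combines the $k$-core criterion of \cite{CKMP,AH} with percolation matching \cite{YG}. The \emph{intersection graph} of a partial injection $\pi$ joins $x$ and $y$ in its domain if $A_{xy}=B_{\pi(x)\pi(y)}=1$. The procedure \Clean{} first deletes, one at a time, pairs of degree less than $20$ in this graph. It then repeatedly adds any pair that keeps the map injective and would have degree at least $20$.

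\begin{lemma}\label{lem:clean}
Under $F_\gamma$, w.h.p.\ every partial injection $\pi$ satisfies $\Clean(\pi)\subset\Delta$, with equality whenever $|\pi\cap\Delta|\ge nd^{-1/4}$.
\end{lemma}

One can therefore try many candidates, clean each, and keep the largest. Trying all $\pi$ shows that the Bayes error tends to zero. Trying all values of $k_n$ shows that a matcher does not need that input. Theorem~\ref{thm:boost} and Lemma~\ref{lem:clean} are proved in Appendix~\ref{app:boost}.

\subsection{Regularizing a Scheme by Rewiring}\label{sec:reg}

Given a score matrix $f$, define its regularization
\[
g_{vu}=\e\big[f_{vu}(\tilde A,\tilde B)\mid A,B\big].
\]
Let $g^{(w)}_{vu}$ be the same average conditioned on $w$ being rewired in $G_2$. Let $g^{[w]}_{vu}$ be the average conditioned on $w$ being rewired in both graphs. For \emph{every} pair $(A,B)$,
\begin{equation}\label{eq:bessel}
\sum_w\big(g_{vu}-g_{vu}^{(w)}\big)^2\le K_0,\qquad\sum_w\big(g_{vu}-g_{vu}^{[w]}\big)^2\le K_0,\qquad K_0=(1-\tau)^{-2}.
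\end{equation}
Indeed, in either case the conditioning events $E_w$ are independent and have a common probability $q\ge(1-\tau)^2$. The $w$th difference is $-\mathrm{Cov}(f_{vu},\one_{E_w})/q$, and Bessel's inequality gives $\sum_w\mathrm{Cov}(f_{vu},\one_{E_w})^2\le q$.

So only a few vertices of $G_2$ can noticeably influence a regularized score, and they can be found by simulation. If they often included counterparts of vertices near $v$, they would reveal a good shortlist. The next lemma describes the score when they do not.

\begin{lemma}\label{lem:local}
Let $A\sim G(n,p)$. Let $(z_w)$ and $(y_e)$ be i.i.d.\ families indexed by vertices and by pairs, independent of $A$ and of each other. Call $z_w$ and $(y_e)_{e\ni w}$ the hidden variables at $w$. Let $g_1,\dots,g_n$ be $[0,1]$-valued functions of $(A,y,z)$, equivariant under relabeling, and fix $K$ and $D$. Suppose there are $g_v^{(w)}$, not depending on the hidden variables at $w$, and $g_v^{[w]}$, depending neither on these nor on $(A_e)_{e\ni w}$, such that
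\[
\sum_w\e\big(g_v-g_v^{(w)}\big)^2\le K,\qquad\sum_w\e\big(g_v-g_v^{[w]}\big)^2\le K,\qquad\e\sum_{w\in N_D(v)}\big(g_v-g_v^{(w)}\big)^2\to0.
\]
Then there are random variables $Z_H$, the same for all $v$, with $\sum_H\e Z_H^2\le1+o(1)$ and
\[
\e\Big|g_v-\sum_{|H|<D}Z_HX_v^H\Big|\le\sqrt{K/D}+o(1).
\]
\end{lemma}

The proof is in Appendix~\ref{app:local}. Applied to both graphs, the lemma makes $g_{vu}$ close to a function of $(X_v,Y_u)$ for most pairs. This alone says nothing about the corresponding pairs, of which there are at most $n$. But the exceptional pairs form an efficient shortlist of small density, so by \eqref{eq:noshort} few corresponding pairs are exceptional. This is the outline of the proof of Theorem~\ref{thm:verify}.

\section{Discussion}

Away from the single value $\gamma_c$, efficient nomination in this model has two regimes. Either the whole correspondence can be computed, or all efficiently usable information about a counterpart lies in local tree counts. In the second regime, efficient ensembles and regularizers cannot improve on $\beta_s$, since they are themselves efficient schemes. The curve is thus a benchmark for algorithm design: a lasting improvement on it, however small, gives a new matching algorithm.

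Several cases remain open. We say nothing at $\gamma=\gamma_c$. In particular, our reduction spends a small fraction of the core, so it gives no lower bound at $\gamma=1$. If $\rho^2<\alpha$ and $F_1$ is intractable, it shows only that any advantage over $\beta_\rho$ is lost after an arbitrarily small constant fraction of the vertices is rewired. We also need growing degrees; for bounded degrees the natural candidate is the Galton--Watson likelihood ratio of \cite{GML}. Finally, we expect a version for the correlated blockmodels of \cite{APL}, with trees whose vertices carry block labels, but we have not proved one.

\appendix
\section{Proof of Lemma \ref{lem:clt}}\label{app:clt}

Condition on distinct $v,v'\in C$, and expand a joint moment of counts from $A$ or $B$, each rooted at $v$ or $v'$. A tuple of copies contributes zero unless every pair it covers is covered at least twice. Suppose the union has $e$ edges, of total multiplicity $m\ge2e$, and $x$ vertices other than $v,v'$. Since $\e|\chi_e|^r=O(p^{1-r/2})$ for $r\ge2$, the tuples of this shape contribute
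\[
O\big(n^{x-m/2}p^{e-m/2}\big)=O\big(n^{x-e}d^{e-m/2}\big).
\]
Every component contains $v$ or $v'$, so $x\le e$. The contribution therefore vanishes in the limit unless the union is a forest separating $v$ from $v'$ in which each edge is covered exactly twice.

In such a forest, a copy that covers an edge of a branch also covers the root edge of that branch. Hence each branch of the union is covered entirely by exactly two copies. The surviving tuples thus correspond to pairings of isomorphic branches that have the same root and belong to different factors. A pair of type $T$ has expectation $1$ if both copies come from the same graph. Otherwise it has expectation $(\gamma\rho)^{|T|}$, since its $|T|$ non-root vertices must all be in the core.

Written as a sum over embeddings, $X_v^H$ has normalization $(1+o(1))(\mathrm{aut}(H)n^{|H|})^{-1/2}$, where $\mathrm{aut}(H)=\prod_Tm_T!\,\mathrm{aut}(T)^{m_T}$ and $m_T=m_T(H)$. A pair of type $T$ has $(1+o(1))\,\mathrm{aut}(T)n^{|T|}$ joint embeddings. The limit is then exactly the diagram formula \cite{Janson} for the joint moment of the corresponding polynomials $h_H$ under two independent draws from $\mu_s$. This proves iii, since $A$ is independent of $C$. The method of moments gives i, by the same computation with one root. It also gives asymptotic independence of two roots, and ii follows by Chebyshev's inequality. \qed

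\section{Proof of Lemma \ref{lem:local}}\label{app:local}

We use the Hoeffding decomposition \cite[Chapter 8]{OD}. A square-integrable function of independent variables is an orthogonal sum $g=\sum_Sg^S$ over sets $S$ of variables, where $g^S$ depends only on the variables in $S$ and has mean zero in each. Our variables are attached to vertices or to pairs, boundedly many to each, and $V(S)$ is the set of vertices touched by $S$. Some pair variables are designated \emph{edge variables}. These are Bernoulli with parameter $\Theta(p)$, and $\chi_e$ denotes their standardization. If $S$ contains a set $P$ of edge variables, then $g^S/\chi_P$ is a Hoeffding term on $S\setminus P$ with the same norm as $g^S$. Norms here are $L^2$ norms.

Given a set $O$ of at most two vertices, call a set $P$ of edge variables \emph{overloaded} if $|P|>|V(P)\setminus O|$. We first show that terms containing such a set are carried by the event that one is present.

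\begin{lemma}\label{lem:rare}
Fix $D$, and let $\mathcal P$ be a family of minimal overloaded sets, each on at most $D$ vertices. Let $E$ be the event that all variables of some $P\in\mathcal P$ equal one. Let $\Pi$ project onto any collection of terms $S$ that have $|V(S)|\le D$ and contain a member of $\mathcal P$. Then $\p(E)\le n^{-1+o(1)}$ and, uniformly in all these choices and in $g$,
\[
\|\Pi g\|\le\|g\one_E\|+n^{-1/2+o(1)}\|g\|.
\]
\end{lemma}

\begin{proof}
There are $O(n^{j-1})$ overloaded sets of size $j$, and $n^{j-1}p^j=d^j/n$. This bounds $\p(E)$.

Let $Q=\Pi g$, and choose a member $P(S)\subset S$ of $\mathcal P$ for each of its terms. An edge variable equals zero exactly when $\chi_e=-\kappa_e$, for a constant $\kappa_e=O(\sqrt p)$. Off $E$ we thus have $\prod_{e\in P(S)}(\chi_e+\kappa_e)=0$. Writing $\kappa_J=\prod_{e\in J}\kappa_e$, it follows that off $E$ the function $Q$ equals
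\[
Q'=-\sum_S\ \sum_{\emptyset\ne J\subset P(S)}\kappa_J\,Q^S/\chi_J .
\]
The $(S,J)$ summand is a Hoeffding term on $S'=S\setminus J$. The set $P=P(S)$ has at most $|P|-1$ vertices outside $O$, while by minimality $P\setminus J$ has at least $|P|-|J|$. So $J$ has at most $|J|-1$ vertices outside $V(S')\cup O$. For fixed $S'$ there are therefore $O(n^{j-1})$ possible sets $J$ of size $j$, and $\sum_J\kappa_J^2\le n^{-1+o(1)}$. Apply Cauchy--Schwarz for each $S'$. As each $S$ has boundedly many subsets, $\|Q'\|^2\le n^{-1+o(1)}\|Q\|^2$. Finally, $\|Q\|^2=\langle g,Q\rangle\le\|g\one_E\|\,\|Q\|+\|g\|\,\|Q'\|$.
\end{proof}

We now prove Lemma~\ref{lem:local}, with the $A_e$ as edge variables. For a term $S$ of $g_v$, let $H(S)$ be the component of $v$ in the graph of its edge variables; it may consist of $v$ alone. We discard three kinds of terms in turn.

(a) \emph{Terms with $|V(S)\cup\{v\}|>D$.} No term of $g_v^{[w]}$ touches $w$, so $\sum_S|V(S)|\,\|g_v^S\|^2\le K$. These terms thus have total squared norm at most $K/D$.

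(b) \emph{Terms in which $H(S)$ has a cycle.} These contain an overloaded set for $O=\{v\}$. Since $g_v$ is bounded, their total squared norm is $o(1)$ by Lemma~\ref{lem:rare}.

(c) \emph{Terms containing a hidden variable at some $w\in H(S)$.} For fixed $w$, these terms are the same in $g_v$ and in $g_v-g_v^{(w)}$. If $w\ne v$, each contains a path from $v$ to $w$, which is a minimal overloaded set for $O=\{v,w\}$. By Lemma~\ref{lem:rare}, their squared norm is at most
\[
2\,\e\big[(g_v-g_v^{(w)})^2\one\{w\in N_D(v)\}\big]+n^{-1+o(1)}\,\e(g_v-g_v^{(w)})^2 .
\]
This bound is trivially true for $w=v$ as well. Its sum over $w$ is $o(1)$.

Each remaining $S$ is the union of a tree $H'$ rooted at $v$ and a set $S'$ with $V(S')\cap V(H')=\emptyset$, where $V(H')$ includes the root. If $H'$ has type $H$, write $g_v^S=n_H^{-1/2}\chi_{H'}Z_H^{S'}$. Any two rooted copies of $H$ that avoid $V(S')$ are related by a permutation fixing $V(S')$ pointwise. By equivariance, the Hoeffding term $Z_H^{S'}$ therefore depends on neither $H'$ nor $v$. Its norm is also unchanged when $S'$ is relabeled.

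Let $Z_H$ be the sum of the $Z_H^{S'}$ over all $S'$ with $|V(S')|\le D-|H|-1$. Let $Z_{H'}^-$ be the part of this sum that avoids $V(H')$. The retained part of $g_v$ is
\[
\sum_{|H|<D}n_H^{-1/2}\sum_{H'}\chi_{H'}Z^-_{H'} .
\]
By invariance of the norms, the terms of $Z_H$ that touch all of $r$ given vertices carry a fraction $O(n^{-r})$ of $\|Z_H\|^2$. The retained part has norm at most one, so $\sum_H\|Z_H\|^2\le1+o(1)$.

It remains to replace $Z^-_{H'}$ by $Z_H$. Write $Z_H-Z^-_{H'}=\sum_{J}\chi_JW_J$, where $J$ runs over the subsets of the edges of $H'$ and $W_J$ does not depend on those edges. A nonempty $J$ is a forest and touches at least $|J|+1$ vertices, and the terms of $W_\emptyset$ touch $V(H')$. In both cases $\|W_J\|^2=O(n^{-|J|-1})$. Also $\e|\chi_{H'}\chi_J|\le(2\sqrt p)^{|H|-|J|}$. Since $np\ge1$,
\[
\e\big|\chi_{H'}(Z_H-Z^-_{H'})\big|=O\big(p^{|H|/2}n^{-1/2}\big).
\]
The replacement thus costs $O(n_H^{1/2}p^{|H|/2}n^{-1/2})=O(d^{|H|/2}n^{-1/2})=o(1)$ in $L^1$ for each $H$. \qed

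\section{Proof of Theorem \ref{thm:boost}}\label{app:boost}

\subsection{The common graph and Lemma \ref{lem:clean}}

The \emph{common graph} consists of the pairs $e\subset C$ with $A_e=B_e=1$. Given $C$, it is Erd\H{o}s--R\'enyi with parameter $p'=(\rho+o(1))p$. W.h.p.\ $|C|=(\gamma+o(1))n$, all its degrees are $(1+o(1))p'|C|$, and its adjacency matrix $M$ satisfies
\begin{equation}\label{eq:spec}
\|M-p'\one\one^{\top}\|_{\mathrm{op}}=O(\sqrt d).
\end{equation}
Here we use Chernoff's bound and the fact that an Erd\H{o}s--R\'enyi adjacency matrix of mean degree $d'\ge\log n$ is w.h.p.\ within $O(\sqrt{d'})$ of its mean in operator norm \cite[Theorem 5.2]{LR}. For $S\subset C$, the vector $M\one_S$ then has sum $(1+o(1))p'|C||S|$ and squared norm at most $2p'^2|S|^2|C|+O(d|S|)$. By Cauchy--Schwarz, for a constant $c>0$,
\begin{equation}\label{eq:expand}
\text{every $S\subset C$ has at least }\min\{|C|/5,\ cd|S|\}\text{ neighbors in the common graph.}
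\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:clean}]
For the inclusion, we show that w.h.p.\ every $\pi$ whose intersection graph has minimum degree at least $20$ is contained in $\Delta$. Condition on $C$. Suppose $W=\{x:(x,\pi(x))\in\pi\setminus\Delta\}$ has size $m\ge1$. There are at most $n^{2m}$ choices for $\pi|_W$. Extending it by the identity on $C\setminus(W\cup\pi(W))$ gives an injection $\bar\pi\supset\pi$.

At least $10m$ of the at most $mn$ pairs $e$ meeting $W$ satisfy $A_e=B_{\bar\pi(e)}=1$. Ignore the at most $m/2$ pairs whose endpoints are swapped by $\bar\pi$. Each remaining event has probability $p^2$, because either $\bar\pi(e)\ne e$ or $e$ contains a junk vertex. Each shares an underlying pair with at most two others. So some $3m$ events on disjoint sets of pairs occur. The total probability is at most
\[
\sum_{m\ge1}n^{2m}\binom{mn}{3m}p^{6m}\le\sum_{m\ge1}(d^6/n)^m=o(1).
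\]

Now let $S$ be the domain of $\pi\cap\Delta$, with $|S|\ge nd^{-1/4}$. By \eqref{eq:spec}, every $S'\subset S$ spans $p'|S'|^2/2+o(p'|S|^2)$ common edges. Successively deleting vertices of degree below $20$ from $S$ removes at most $20|S|=o(p'|S|^2)$ edges, so at least half of $S$ remains. This half survives the first phase of \Clean.

Let $S^*\subset C$ be the final domain, so $|S^*|\ge|S|/2$, and let $U=C\setminus S^*$. Every vertex of $U$ has fewer than $20$ common-graph neighbors in $S^*$. By \eqref{eq:spec}, $|U|(p'|S^*|-20)^2=O(d|S^*|)$, so $|U|=o(n)$. If $U$ were nonempty, its average internal degree would be at most $p'|U|+O(\sqrt d)=o(d)$. This contradicts the degree bound.
\end{proof}

\subsection{Success with constant probability}

\begin{lemma}\label{lem:const}
For $\gamma<\gamma_1$ and $\eps>0$ there are $\delta>0$ and thresholds $\theta_t$ such that, for every shortlist procedure $R$, Algorithm~\ref{alg} satisfies $\p_{\gamma_1}(\text{exact})\ge\frac12\p_\gamma(R\text{ is }(\eps,\delta)\text{-good})-o(1)$.
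\end{lemma}

\begin{proof}
Put $b_t=\min\{\eps,\gamma_1(1-\tau)^2/4\}\,(t+1)^{-4}$ and $\theta_t=\rho b_t/2$. Take $\delta$ so small that $\delta_t^{1/4}\le\theta_t^2/24$ for all $t$. We have $t_*=O(\log\log n)$. Let $C_t=C\cap V_t\cap U_t$. W.h.p.\ $|C_t|\ge2b_tn$ for all $1\le t\le t_*$, and we work on this event. We propagate the statement
\[
(I_t)\qquad|R_t|\le n\lceil\delta_tn\rceil\quad\text{and}\quad|R_t\cap\Delta|\ge b_tn .
\]
The copy in Step 2 has law $F_\gamma$ with core $C_0$, so $(I_0)$ holds if its shortlist is good. For $t\ge1$, Step 4 enforces the size bound.

Let $t<t_*$. Condition on $C$, the layers, the random choices of Step 2, and all $(A_e,B_e)$ with $e\cap C_{t+1}=\emptyset$. This determines $R_0,\dots,R_t$, since they use only pairs inside $V_0\cup\dots\cup V_t$ in $A$ and pairs inside $U_0\cup\dots\cup U_t$ in $B$. Assume $(I_t)$, so that $|R_t|\le2\delta_tn^2$. Fix $i\in C_{t+1}$. We bound the probability that $(i,i)\notin R_{t+1}$.

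\emph{False entries.} Let $u\ne i$ be undiscarded. The vector $x^u$ involves no pair containing $i$. Given it, $S_{iu}$ is a sum of independent centered terms bounded by $L=d^{3/4}$, with total variance at most $\sigma^2=\sqrt{\delta_t}\,d^2$. Bennett's inequality gives $\p(S_{iu}\ge a)\le(1+aL/\sigma^2)^{-a/(2L)}$. At $a=\theta_td$ this equals $(1+y/m)^{-m}$, with $m=\theta_td^{1/4}/2$ and $y=\theta_t^2/(2\sqrt{\delta_t})$. The expression decreases in $m$, and $m\ge12$ for large $n$. So it is at most $(12/y)^{12}\le\delta_t^3$. By Markov's inequality, the list of $i$ has $\lceil\delta_{t+1}n\rceil$ or more false entries with probability at most $\delta_t$.

\emph{Discarding.} Since $\e\|x^i\|_2^2\le p|R_t|\le2\delta_tdn$, column $i$ is discarded with probability at most $2\sqrt{\delta_t}$.

\emph{The true score.} Let $S^\circ=\sum_{(j,l)\in R_t}(A_{ij}-p)(B_{il}-p)$ be the score without clipping. Its mean is $\rho p(1-p)|R_t\cap\Delta|\ge2(1-p)\theta_td$. Distinct summands are uncorrelated, except for those indexed by $(j,l)$ and $(l,j)$. Its variance is thus at most $2p^2|R_t|+np\le4\delta_td^2+d$, and
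\[
\p(S^\circ<3\theta_td/2)=O\big((\delta_t+1/d)/\theta_t^2\big).
\]

\emph{Clipping.} Let $x_j'$ be $x^i_j$ without its summand $l=j$. It is independent of $A_{ij}$, and $\e x_j'^4\le4d^2$. Also $|x^i_j-\hat x^i_j|\le(|x'_j|+1-L)_+\le x_j'^4/(L-1)^3$. Hence $\e|S_{ii}-S^\circ|\le8d^3/(L-1)^3=O(d^{3/4})$, and $\p(|S_{ii}-S^\circ|>\theta_td/2)=O(d^{-1/4}/\theta_t)$.

Altogether, $(i,i)\notin R_{t+1}$ has probability at most $\eta_t=O((\sqrt{\delta_t}+d^{-1/4})/\theta_t^2)$, with an absolute constant. By Markov's inequality, at least half of $C_{t+1}$ succeeds, giving $(I_{t+1})$, except with probability $2\eta_t$. For small $\delta$ and large $n$ we have $\sum_{t<t_*}2\eta_t\le1/2$.

Finally, suppose $(I_{t_*})$ holds. The set $R_{t_*}$ has at most one pair in each row. A true pair survives Step 5 with probability equal to the reciprocal of its column size, independently over the columns. The column sizes sum to at most $n$, so by Cauchy--Schwarz the expected number of survivors is at least $b_{t_*}^2n$. W.h.p.\ there are at least $b_{t_*}^2n/2\ge nd^{-1/4}$ of them, and Lemma~\ref{lem:clean} applies.
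\end{proof}

\subsection{Success with high probability}

Theorem~\ref{thm:boost} follows by applying Lemma~\ref{lem:const} between $\gamma$ and $(\gamma+\gamma_1)/2$, and the next lemma between $(\gamma+\gamma_1)/2$ and $\gamma_1$. Its proof is a sharp-threshold argument in the spirit of Friedgut and Bourgain \cite{Fri}.

\begin{lemma}
Let $\gamma<\gamma_1$. For every efficient matcher $\mathcal M$ there is an efficient matcher $\mathcal M'$ with $\p_{\gamma_1}(\mathcal M'\text{ exact})\to1$ along every subsequence on which $\p_\gamma(\mathcal M\text{ exact})$ is bounded away from zero.
\end{lemma}

\begin{proof}
Let $\tau^2=\gamma/\gamma_1$. The matcher $\mathcal M'$ runs $\mathcal M$ on $n^2$ independent $\tau$-rewirings, cleans each output in the original graphs, and returns the largest result. Let $E$ be the event that one given run is exact and that its rewired core has at least $\gamma n/2$ vertices. By Lemma~\ref{lem:clean} it suffices to show that $\p(E\mid A,B,C)>1/n$ w.h.p. If this fails, there are $c\in(0,1/2)$ and a subsequence on which
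\[
\p(E)\ge c\qquad\text{and}\qquad\p\big(\p(E\mid A,B,C)\le1/n\big)\ge c .
\]

\emph{A stable event.} Let $\eta=(1-\tau)^2$ and $K=3/\eta$. Fix an integer $D\ge16K/c$ and then a large even integer $J$. Define $\eps$ by $(1-\eps)^J=1-\eta$, so that $\eta/J\le\eps\le1/D$. We realize the $\tau$-rewiring in stages. In each of $J$ steps, every vertex is rewired in both graphs with probability $\eps$. In a last step, every vertex is rewired in neither graph, in $G_1$ only, or in $G_2$ only, with probabilities proportional to $\tau^2$, $\tau(1-\tau)$ and $\tau(1-\tau)$.

Let $\omega_j$ consist of the graphs and the core after $j$ steps. Then $M_j=\p(E\mid\omega_j)$ is a martingale, and is invariant under relabeling $\omega_j$. For $E_j=\{M_j\le n^{-1+j/(2J)}\}$, Markov's inequality gives $\p(E_j\setminus E_{j+1})=o(1)$. Since $\p(E_0)\ge c$ and $\e M_j\ge c$, all $\p(E_j)$ lie in $[c-o(1),1-c+o(1)]$. Moreover $\sum_j\p(E_j\triangle E_{j+1})\le1+o(1)$. On a further subsequence, some fixed $j\in[J/2,J)$ has $\p(E_j\triangle E_{j+1})\le3/J\le K\eps$. The core fraction of $\omega_j$ lies in $[\gamma,\sqrt{1-\eta}\,]$.

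Generate $\omega_j$ from its core indicators and from independent edge variables $a_e,b_e\sim\mathrm{Bernoulli}(q)$ and $o_e,o'_e\sim\mathrm{Bernoulli}(\rho p/(1-q))$, where $q=(1-\rho)p$. Namely, $A_e=a_e\vee o_e$, while $B_e=b_e\vee o_e$ on core pairs and $B_e=b_e\vee o'_e$ elsewhere. (Omit $a_e,b_e$ if $\rho=1$.) Expand $h=\one_{E_j}=\sum_S\hat h(S)\chi_S$ in products of these variables, standardized.

Let $I$ be the set rewired in step $j+1$. A prime on a function will denote its value after all variables touching $I$ are resampled. Given $I$, the variables not touching $I$ and the new edges, $\omega_{j+1}$ is determined and $h,h'$ have the same law. Hence $\p(h\ne h')\le2K\eps$, that is,
\[
\sum_S\big(1-(1-\eps)^{|V(S)|}\big)\hat h(S)^2\le K\eps .
\]
As $1-(1-\eps)^D\ge D\eps/2$, the terms with $|V(S)|>D$ have squared norm at most $2K/D\le c/8$. Among the others, those containing an overloaded set for $O=\emptyset$ have squared norm $o(1)$, by Lemma~\ref{lem:rare}. Let $Q$ be the sum of the remaining nonconstant terms. Since $\mathrm{Var}\,h\ge c/2-o(1)$, eventually $\|Q\|^2\ge c/4$. By orthogonality and H\"older's inequality,
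\begin{equation}\label{eq:holder}
c\eps/2\le\e(h-h')(Q-Q')\le(2K\eps)^{3/4}\big(\e(Q-Q')^4\big)^{1/4}.
\end{equation}

\emph{The fourth moment.} We claim that $\e(Q-Q')^4\le K'\eps^2+o(1)$, with $K'$ independent of $J$. The right side of \eqref{eq:holder} is then $O(\eps^{5/4})+o(1)$, a contradiction for large $J$.

By invariance, $|\hat h(S)|=O(n^{-|V(S)|/2})$ for the terms of $Q$. Consider $\e\prod_{i=1}^4(\chi_{S_i}-\chi'_{S_i})$. It vanishes unless every variable that occurs does so at least twice. View $S_i$ as a multigraph on $V(S_i)$, with $v_i$ vertices and $e_i$ edges. Let the union have $v$ vertices and $e$ edges, and put $m=\sum_ie_i\ge2e$. Conditionally on $I$, the expectation is $O(p^{e-m/2})$. The quadruples of one shape thus contribute
\[
O\Big(n^{(v-e)-\frac12\sum_i(v_i-e_i)}\,d^{\,e-m/2}\Big)\cdot\p\big(I\text{ meets every }V(S_i)\big).
\]
Each component of $S_i$ is a tree or is unicyclic, so $v_i-e_i$ counts its tree components. The number $v-e$ is at most the number of tree components of the union, and each of these contains at least two tree components of the $S_i$. So both exponents are at most zero, and the contribution is $o(1)$ unless both are zero.

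In that case every edge occurs exactly twice. Moreover, each component of the union is either a tree made of exactly two components of the $S_i$, or is unicyclic and made only of unicyclic components. The latter all contain its cycle, so again there are exactly two. No vertex then lies in more than two of the $V(S_i)$. To meet all four, $I$ must contain two of at most $4D$ vertices, which has probability at most $(4D\eps)^2$. This proves the claim.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:verify}}\label{app:main}

\subsection{Theorem \ref{thm:main}, parts i and iii}

The output of a matcher is a shortlist, so tractability is monotone by Theorem~\ref{thm:boost}. Every $\gamma>\gamma_c$ is therefore tractable, and we rank the matched vertex first.

If $\gamma\rho>\sqrt\alpha$, choose $\gamma_0<\gamma$ with $s_0=\gamma_0\rho>\sqrt\alpha$. Let
\[
W(\xi,\zeta)=\sum_{|T|\le D}s_0^{|T|}\xi_T\zeta_T,\qquad\sigma^2=\sum_{|T|\le D}s_0^{2|T|}.
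\]
Then $\sigma\to\infty$ as $D\to\infty$. The statistic $W$ has mean $0$ under $\mu_0$, mean $\sigma^2$ under $\mu_{s_0}$, and variance at most $2\sigma^2$ under both. Given $\delta>0$, take $D$ large. By Chebyshev's inequality and Lemma~\ref{lem:clt}, the shortlist $\{(v,u):W(X_v,Y_u)>\sigma^2/2\}$ is w.h.p.\ $(\gamma_0/2,\delta)$-good under $F_{\gamma_0}$. Theorem~\ref{thm:boost} gives a matcher that is exact w.h.p.\ under $F_\gamma$. This proves i.

For iii, note that $\log\Lambda_s^D(\xi,\cdot)$ is a nonconstant quadratic, so its level sets are $\nu$-null. By Lemma~\ref{lem:clt}, the rank of the counterpart divided by $n$ converges in law to
\[
\nu\{\zeta':\Lambda^D_s(\xi,\zeta')>\Lambda_s^D(\xi,\zeta)\},\qquad(\xi,\zeta)\sim\mu_s .
\]
By the Neyman--Pearson lemma, this variable has the continuous distribution function $\beta[\Lambda_s^D]$. The convergence of distribution functions is therefore uniform. Finally, $|\beta[\Lambda_s^D]-\beta_s|\le\|\Lambda_s^D-\Lambda_s\|_1\to0$. \qed

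\subsection{Theorem \ref{thm:verify}}

Fix a rational $\tau<1$ with $\gamma'=\gamma/\tau^2<\gamma_c$. Then $\gamma'<1$ and $s'=\gamma'\rho<\sqrt\alpha$. Let $(A,B)\sim F_{\gamma'}$, so that $(\tilde A,\tilde B)\sim F_\gamma$. Let $g$ be the regularization of $f$ from Section~\ref{sec:reg}. With $n^3$ simulations each, all $g_{vu}$ and $g_{vu}^{(w)}$ can be estimated to within $1/n$. All balls of radius $r$ have at most $(3d)^r$ vertices. Both statements fail with probability $n^{-\omega(1)}$, which we ignore. The shortlists below are computed from these estimates.

\medskip
\emph{Step 1: counterparts of nearby vertices have little influence.} We show that for fixed $D$ and a uniformly random $u$,
\begin{equation}\label{eq:hidden}
\e\sum_{w\in N_D(v)}\big(g_{vu}-g_{vu}^{(w)}\big)^2\to0 .
\end{equation}
Let $Q$ be the set of pairs $(j,w)$ for which the estimate of $|g_{vu}-g^{(w)}_{vu}|$ is at least $n^{-1/4}$ for some $v\in N_D(j)$. By \eqref{eq:bessel}, each $v$ has $O(\sqrt n)$ such $w$, so $|Q|\le n^{3/2+o(1)}$. The efficient shortlist
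\[
R=\bigcup_{(j,w)\in Q}N_{D+2}(j)\times N'_{D+2}(w)
\]
then also has size at most $n^{3/2+o(1)}$. If $|Q\cap\Delta|\ge nd^{-D-1}$, then $D+2$ applications of \eqref{eq:expand} give $|R\cap\Delta|\ge|C|/5$. By \eqref{eq:noshort}, we conclude that $|Q\cap\Delta|<nd^{-D-1}$ w.h.p.

Given $C$, the law of $Q$ is invariant under permuting the junk labels of $G_2$ alone. The conditional mean number of junk $w$ with $(w,w)\in Q$ is thus at most $\e[|Q|\mid C]/(n-|C|)$. So w.h.p.\ there are at most $n^{2/3}$ of them.

It follows that w.h.p.\ all but $O(n/d)$ vertices $v$ have no $w\in N_D(v)$ with $(w,w)\in Q$. For these $v$ the sum in \eqref{eq:hidden} is at most $4(3d)^Dn^{-1/2}$. For the others it is at most $K_0$. Averaging over $v$ proves \eqref{eq:hidden}.

\medskip
\emph{Step 2: most scores are determined by tree counts.} Fix $\eta>0$ and put $K=K_0+1$. Choose $D\ge K/\eta^2$ so large that $\lambda$ depends only on branches with at most $D$ edges.

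Generate each $B_e$ from $A_e$, the core indicators of the endpoints of $e$, and an independent uniform variable $y_e$. Let $z_w$ consist of the core indicator of $w$ and an independent uniform variable $\ell_w$. Let $u$ be the minimizer of $\ell$, and let $u_w$ be its minimizer over $[n]\setminus\{w\}$. Then $u$ is uniform and independent of the graphs, and $u_w=u$ unless $w=u$. By \eqref{eq:bessel}, \eqref{eq:hidden} and $\p(u\in N_D(v))\to0$, Lemma~\ref{lem:local} applies to
\[
g_v=g_{vu},\qquad g_v^{(w)}=g^{(w)}_{vu_w},\qquad g_v^{[w]}=g^{[w]}_{vu_w}.
\]

Partition the space of the coordinates $|T|\le D$ into finitely many boxes, finely enough that there are functions $\bar h_H$, constant on boxes, with $\sum_{|H|<D}\int(h_H-\bar h_H)^2d\nu\le\eta^2$. Lemmas~\ref{lem:clt} and~\ref{lem:local} and Cauchy--Schwarz give
\[
\e\Big|g_{vu}-\sum_HZ_H\bar h_H(X_v)\Big|\le2\eta+o(1).
\]
After the approximant is clipped to $[0,1]$, the same bound holds for its mean squared error. The approximant depends on $v$ only through the box of $X_v$.

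Let $\Pi_1$ be the orthogonal projection of $\mathbb R^n$ that averages over vertices whose $X_v$ lie in the same box, and define $\Pi_2$ from the $Y_u$. Averages are the best approximants in mean square, so $\e\|g-\Pi_1g\|_F^2\le(2\eta+o(1))n^2$. The model is symmetric in the two graphs, so the same bound holds for $g-g\Pi_2$. With $\bar g=\Pi_1g\Pi_2$, the decomposition $g-\bar g=(g-\Pi_1g)+\Pi_1(g-g\Pi_2)$ is orthogonal. Therefore
\begin{equation}\label{eq:blocks}
\e\|g-\bar g\|_F^2\le(4\eta+o(1))\,n^2 .
\end{equation}

\medskip
\emph{Step 3: corresponding pairs are not exceptional.} Fix $\eps>0$, and take $\delta$ from \eqref{eq:noshort} for $\gamma'$ and $\eps$. It does not depend on $\eta$ or $D$. The pairs at which the estimate of $|g_{vu}-\bar g_{vu}|$ exceeds $\eps$ form an efficient shortlist $R$. By \eqref{eq:blocks}, $\p(|R|>\delta n^2)\le4\eta/(\delta\eps^2)+o(1)$. By \eqref{eq:noshort}, the same bound holds for $\p(|R\cap\Delta|\ge\eps n)$. Hence
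\begin{equation}\label{eq:diag}
\e\,\frac1{\gamma'n}\sum_{v\in C}|g_{vv}-\bar g_{vv}|\le\frac1{\gamma'}\Big(2\eps+\frac{4\eta}{\delta\eps^2}\Big)+o(1).
\end{equation}

Write $\bar g_{vu}=\psi(X_v,Y_u)$, where $\psi$ is a random $[0,1]$-valued function that is constant on products of boxes. There are finitely many boxes, so Lemma~\ref{lem:clt}.ii gives, with errors tending to zero in $L^1$,
\[
\frac1{\gamma'n}\sum_{v\in C}\bar g_{vv}=\int\psi\Lambda_{s'}\,d\mu_0+o(1),\qquad
\frac1{n^2}\sum_{v,u}\bar g_{vu}\lambda(X_v,Y_u)=\int\psi\lambda\,d\mu_0+o(1).
\]
The two integrals differ by at most $\|\lambda-\Lambda_{s'}\|_1$. Replace $\bar g$ by $g$ using \eqref{eq:blocks}, \eqref{eq:diag} and the boundedness of $\lambda$. Letting $n\to\infty$, then $\eta\to0$, then $\eps\to0$, we get
\begin{equation}\label{eq:smooth}
\limsup_n\Big|\e[g_{vv}\mid v\in C]-\e\,\frac1{n^2}\sum_{v,u}g_{vu}\lambda(X_v,Y_u)\Big|\le\|\lambda-\Lambda_{s'}\|_1 .
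\end{equation}

\medskip
\emph{Step 4: removing the regularization.} A core vertex remains in the core after rewiring with probability $\tau^2$. So the first term of \eqref{eq:smooth} is within $1-\tau^2$ of $\e_\gamma[f_{vv}\mid v\in C]$. In the second term, $g_{vu}$ may be replaced by $f_{vu}(\tilde A,\tilde B)$ without changing the expectation. The counts $\tilde X$ of the rewired graph satisfy $\e(X_v^T-\tilde X_v^T)^2=2(1-\tau^{|T|+1})$, and likewise for $Y$. Since $\lambda$ is Lipschitz, replacing $\lambda(X_v,Y_u)$ by $\lambda(\tilde X_v,\tilde Y_u)$ costs $O_\lambda(\sqrt{1-\tau})$. Let $\tau\to1$, and use $\Lambda_{s'}\to\Lambda_s$ from \eqref{eq:inner}. \qed

\subsection{Theorem \ref{thm:main}, part ii}

Run $\Phi$ once for each vertex $v$, and let $f_{vu}$ indicate that $u$ is among its first $k_n$ nominees. Then $\e_\gamma[f_{vv}\mid v\in C]=1-L_{k_n}(\Phi)$. Let $\lambda$ be as in Theorem~\ref{thm:verify}. Each row of $f$ sums to $k_n$, so for every $v$,
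\[
\frac1n\sum_uf_{vu}\lambda(X_v,Y_u)\le\inf_{t\ge0}\Big\{\frac{tk_n}n+\frac1n\sum_u\big(\lambda(X_v,Y_u)-t\big)_+\Big\}.
\]
The functions $\zeta\mapsto(\lambda(\xi,\zeta)-t)_+$ are bounded and Lipschitz uniformly in $\xi$ and $t$. The infimum in the definition of $\beta[\lambda](x)$ is bounded and Lipschitz in $\xi$, uniformly in $x$. By Lemma~\ref{lem:clt}.ii, the average of the right side over $v$ therefore has expectation $\beta[\lambda](k_n/n)+o(1)$. Theorem~\ref{thm:verify} now gives
\[
1-L_{k_n}(\Phi)\le\beta_s(k_n/n)+2\|\lambda-\Lambda_s\|_1+o(1).
\]
Since $\|\lambda-\Lambda_s\|_1$ can be made arbitrarily small, the proof is complete. \qed

\end{document}
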